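# Linear Delay-Insensitive Block-Coordinate Methods Can Save Half of Their Communication, and Asymptotically No More

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In the delay-insensitive algorithm of Aytekin, Feyzmahdavian and Johansson, a worker evaluates one of $B$ blocks of a gradient but returns all $n$ coordinates of its outdated iterate. We determine how much of this traffic is needed. We consider time-invariant linear methods, with arbitrary finite memory and arbitrary linear compression, that minimize every $L$-smooth, $\mu$-strongly convex function under all bounded delays and from all initial histories. For equal blocks, fixed $L/\mu>1$ and $B\to\infty$, some message must contain $(1-o(1))n$ numbers, and the $B$ workers together must send $(1/2-o(1))nB$ numbers per round. Both bounds persist if a worker may use $2^{o(B)}$ separately delayed packets and only its longest packet is counted. Both are attained by a new, though slow, method in which worker $b$ returns the first $b$ blocks.**

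## I. Introduction

An asynchronous algorithm is much easier to deploy if its parameters can be fixed without knowing the delays. For block-coordinate methods, this property is classically tied to diagonal dominance. Chazan and Miranker [1] showed that a componentwise linear iteration converges under all asynchronous schedules only if the entrywise absolute value of its matrix has spectral radius below one. Related conditions underlie the totally asynchronous theory in [2] and its recent extension to momentum methods [3].

A second line of work has workers return an updated copy of the whole vector that they read. This idea appears for paracontractions in [4] and for sums of functions in [5], [6]. Aytekin, Feyzmahdavian and Johansson [7] brought it to incremental block-coordinate descent. Their step-size does not depend on the delays, and they need no diagonal dominance. However, their worker sends $n$ numbers to deliver a partial gradient with only $n/B$ entries.

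Wu et al. [8] later obtained delay-free parameters with messages of a single block. Their analysis assumes that the blocks are drawn independently of the delays, which, as they point out, can fail when some blocks are more expensive than others. This leaves open how far the messages of [7] can be shortened when every block may suffer its own arbitrary delays.

We answer this question, including the leading constant, for linear time-invariant methods. The answer is a staircase: for large $j$, the worker with the $j$th shortest message must send almost $j$ blocks' worth of numbers, and exactly $j$ blocks suffice. The lower bound allows any linear sketch, any finite amount of memory, and exponentially many packets. It assumes only convergence, with no rate. Unlike [1], it applies to a whole class of algorithms, much as minimal-lifting theorems do in synchronous operator splitting [9].

Section II defines the methods and states the lower bound. Section III gives the matching algorithm and compares it with earlier ones, and Section IV concludes. The two theorems are proved in the Appendix.

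### A. Notation and Preliminaries

A vector $x\in\mathbb R^n$, $n=Bd$, consists of blocks $x_b=U_b^\top x\in\mathbb R^d$, where $I_n=(U_1,\dots,U_B)$. We write $\nabla_bf=U_b^\top\nabla f$ and $[x]_b=(x_1,\dots,x_b)$. Norms are Euclidean or spectral. The $j$-dimensional volume is $\mathrm{vol}_j$, and the unit ball of $\mathbb R^j$ has volume $\omega_j\le(2\pi e/j)^{j/2}$.

An *$\varepsilon$-net* of a set is a maximal $\varepsilon$-separated subset. For a set within a ball of radius $a$ in $\mathbb R^j$, it has at most $(1+2a/\varepsilon)^j$ points.

We fix a $C^2$ function $\chi:\mathbb R^n\to[0,1]$ that equals one for $\|x\|\le2$, vanishes for $\|x\|\ge3$, and satisfies $\|\nabla\chi\|\le2$ and $\|\nabla^2\chi\|\le6$. The radial profile $10t^3-15t^4+6t^5$, with $t=3-\|x\|$, has these properties.

## II. A Lower Bound on the Packet Length

The task is to minimize a function $f:\mathbb R^n\to\mathbb R$ such that

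**A1)** $\nabla f$ is $L$-Lipschitz continuous,

**A2)** $f$ is $\mu$-strongly convex.

We denote this class by $\mathcal F$ and the minimizer by $x^\star$, and set $\kappa=L/\mu$ and $q=(L-\mu)/(L+\mu)$.

A coordinator holds a state $y(t)\in\mathbb R^p$, with $p$ arbitrary, and the iterate is $x(t)=Cy(t)$. In each round it receives $W$ packets. Packet $i$ is a vector of length at least one, computed by the worker for block $b(i)$ from an outdated state. A *linear method* has the form

$$
\begin{aligned}
s_i(t)&=D_i\,y(t-\tau_i(t))+E_i\nabla_{b(i)}f\big(x(t-\tau_i(t))\big),\\
y(t+1)&=Ay(t)+\sum_{i=1}^W G_is_i(t).
\end{aligned}\tag{1}
$$

This is a delayed version of the state-space description of first-order methods in [10]. The matrices may depend on $B,d,\mu,L$, but not on $f$, $t$ or the delays. The state can hold momentum terms and tables of earlier packets.

*Definition 1:* Method (1) is *delay-insensitive* if for each $f\in\mathcal F$ there is a state $y^\star$, with $Cy^\star=x^\star$, such that $y(t)\to y^\star$ for every $\tau_{\max}$, all delays $\tau_i(t)\in\{0,\dots,\tau_{\max}\}$, and every initial history $y(-\tau_{\max}),\dots,y(0)$.

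The update of [7], for one component function and with one message per block in each round, reads

$$
x(t+1)=(1-\theta)x(t)+\frac\theta B\sum_{b=1}^B\Big(x^b-\frac{\alpha}{L^2}U_b\nabla_bf(x^b)\Big),\qquad x^b=x(t-\tau_b(t)).\tag{2}
$$

It meets Definition 1 for the parameters used in [7], namely $\alpha\in(0,\mu)$ and $\theta\in(0,1]$. To see this, let $\bar x$ be the mean of the $x^b$, let $\varsigma^2$ be the mean of $\|x^b-\bar x\|^2$, and put $a=\alpha\mu/(BL^2)$. The average in (2) differs from a gradient step at $\bar x$, with step-size $a/\mu$, by at most $\sqrt a\,\varsigma$. By the Cauchy–Schwarz inequality, its distance from $x^\star$ is therefore at most

$$
(1-a)\|\bar x-x^\star\|+\sqrt a\,\varsigma\le\sqrt{1-a+a^2}\,\max_b\|x^b-x^\star\|.
$$

Thus $B$ packets of length $n$ are enough. Our main result limits any improvement.

*Theorem 1:* Let (1) be delay-insensitive, with between $1$ and $R$ packets per block. Let $k_b$ be the length of the longest packet of block $b$, and number the blocks so that $k_1\le\dots\le k_B$. Then

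$$
k_j\ \ge\ jd\left(1-\frac{60}{\ln(q^2j)}\right)\tag{3}
$$

for every $j\le B$ with $q^2j>1$ and $jR\le2^j$.

*Proof:* See Appendix A. ∎

The condition $jR\le 2^j$ always holds for $R=1$. For large $R$, the theorem shows that the obstacle is not bandwidth. Exponentially many short packets cannot replace one long packet whose entries all come from the same state.

The idea of the proof is that a short packet does not reveal where the gradient was evaluated. We construct a non-quadratic objective and a convex body in which every point can be confused, through each packet, with a point where the relevant partial gradient vanishes. We then turn this confusion into an exactly periodic trajectory of (1). The constant $60$ is not optimized, and (3) is informative only when $q^2j>e^{60}$, so it should be read as an asymptotic statement.

## III. A Matching Algorithm and Comparison with Full Averaging

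Algorithm 1 uses one packet of length $bd$ for block $b$. The coordinator only stores the latest packets, so the method has the form (1) with $A=0$.

---

**Algorithm 1** Staircase Block-Coordinate Descent

**Inputs:** $L$; $\theta=(3\kappa)^{-B-1}$.
**State:** $y=(z_1,\dots,z_B)$ with $z_b\in\mathbb R^{bd}$. The iterate is $x=z_B$, and $z_0$ is empty.
**for** $t=0,1,\dots$ and each block $b$ **do**
  Read $x$ and $z_{b-1}$ from $y(t-\tau_b(t))$
  $z_b(t+1)=(1-\theta)\big[x-\tfrac1LU_b\nabla_bf(x)\big]_b+\theta\,(z_{b-1},x_b)$
**end for**

---

*Theorem 2:* Algorithm 1 is delay-insensitive, with $y^\star=([x^\star]_1,\dots,[x^\star]_B)$. There are constants $c$ and $\rho<1$, depending only on $\kappa$ and $B$, such that

$$
\|y(t)-y^\star\|^2\le c\,\rho^{t/(1+\tau_{\max})}\max_{-\tau_{\max}\le t'\le0}\|y(t')-y^\star\|^2 .
$$

*Proof:* See Appendix B. ∎

*Corollary 1:* Suppose that $q^2B\to\infty$ and $\ln R=o(B)$. Among delay-insensitive linear methods with at most $R$ packets per block,

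$$
\min\,\max_bk_b=(1-o(1))\,n,\qquad \min\,\sum_bk_b=\big(\tfrac12+o(1)\big)\,nB .
$$

*Proof:* For each fixed $u>0$, (3) gives $k_j\ge(1-o(1))jd$ uniformly over $j\ge uB$. Summing and letting $u\to0$ gives the lower bounds. Algorithm 1 has $k_j=jd$. ∎

Iteration (2) sends $nB$ numbers to the coordinator per round. To leading order, its longest packet cannot be shortened, and its total traffic can be reduced by exactly a factor of two. Algorithm 1 serves to establish this limit. The rate that we prove for it is far worse than that of (2).

*Remark 1:* Some condition on $q^2B$ is needed. If $q^2B<1$, the map $x\mapsto x-\frac2{L+\mu}\nabla f(x)$ contracts the block-maximum norm by the factor $q\sqrt B$, so packets of length $d$ suffice [2].

*Remark 2:* Theorem 1 also covers linear methods for a sum of $M$ functions with one packet per component and block, provided that they satisfy Definition 1 when the components are identical. One takes $R=M$. It does not cover methods that use time stamps, or guarantees that need the blocks to be sampled independently of the delays, as in [8].

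## IV. Conclusions

For linear time-invariant methods on smooth strongly convex problems, convergence under all bounded delays forces the packet lengths to dominate a staircase asymptotically, and the staircase is achievable. The full-length messages of [7] are thus within an asymptotic factor of two of the best possible. We do not know whether the same constants hold for quadratic objectives, or whether the staircase can be attained with a rate polynomial in $B$ and $\kappa$.

## Appendix

The proof of Theorem 1 rests on four lemmas. Up to the end of Appendix A, we scale the objective so that $\mu=1-q$ and $L=1+q$. We write $A_0=A$ and $F_0=0$, and $A_i=G_iD_i$ and $F_i=G_iE_i$ for $i\ge1$. The second claim of the first lemma is of a kind familiar from delay-independent stability [11].

*Lemma 1:* Let (1) be delay-insensitive, and let the $l$th column of $Y\in\mathbb R^{p\times n}$ be the limit state for $f(x)=\frac12\|x-e_l\|^2$. Then $CY=I$ and $Y=\sum_{i=0}^WA_iY$. Moreover, $A$ has spectral radius less than one.

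*Proof:* A limit state is an equilibrium at which the gradient vanishes. This gives the first claim.

Now take $f=\frac12\|x\|^2$ and all delays equal to $\tau$. Then $y(t+1)=Ay(t)+A'y(t-\tau)$ for a fixed matrix $A'$, and all solutions tend to zero. With $\psi(w,\zeta)=\det(I-wA-\zeta A')$, this means that $\psi(w,w^{\tau+1})\ne0$ for complex $|w|\le1$. Letting $\tau\to\infty$, Hurwitz's theorem gives $\psi(w,0)\neq0$ for $|w|<1$.

Fix $|w|=1$. Since $\psi(w,w)\neq0$, the polynomial $\psi(w,\cdot)$ is not identically zero. Let $\tau\to\infty$ along a sequence with $w^{\tau+1}\to1$. On $\operatorname{Re}\xi<0$, the zero-free functions $\psi(we^{\xi/(\tau+1)},w^{\tau+1}e^\xi)$ converge locally uniformly to $\psi(w,e^\xi)$. Hence $\psi(w,\zeta)\ne0$ for $0<|\zeta|<1$.

For all but finitely many $w$ on the unit circle we also have $\psi(w,0)\ne0$, so that $\psi(w,\cdot)$ has no zero in the open unit disc. Hurwitz's theorem extends this to the remaining $w$. Thus $\det(I-wA)\ne0$ for all $|w|\le1$. ∎

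In Lemmas 2–4, $N_1,\dots,N_W$ are arbitrary $m$-dimensional subspaces of $\mathbb R^n$, where

$$
W\le2^B,\qquad q^2B>1,\qquad \frac{60\,n}{\ln(q^2B)}\le m<n.\tag{4}
$$

These conditions imply $n\ge B\ge q^2B>e^{60}$ and $m\ge2d$. We put $k=n-m$ and let $\Pi_i$ be the orthogonal projection onto $N_i^\perp$.

The next lemma is a convex analogue of the fact that a dense graph has a subgraph of large minimum degree. It uses Blaschke's selection theorem and the Brunn–Minkowski inequality [12].

*Lemma 2:* The cube $Q=[-d^{-1/2},d^{-1/2}]^n$ contains a compact convex set $K_0$ with nonempty interior such that

$$
\mathrm{vol}_m\big(K_0\cap(x+N_i)\big)\ge6^{-n}B^{m/2}\omega_m\qquad\text{for all }x\in K_0\text{ and all }i.
$$

*Proof:* Let $\nu=\mathrm{vol}_n(Q)/(2W\omega_kB^{k/2})$, and let $K_0$ maximize

$$
\Phi(K)=\mathrm{vol}_n(K)-\nu\sum_{i=1}^W\mathrm{vol}_k(\Pi_iK)
$$

over compact convex $K\subseteq Q$. A maximizer exists by Blaschke's theorem and the continuity of volume. As $Q$ lies in the ball of radius $\sqrt B$, we have $\Phi(Q)>0$, so $K_0$ has interior points.

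Let $X$ be the set of points of $\Pi_iK_0$ over which the section of $K_0$ has volume at least $\nu$. It is convex by the Brunn–Minkowski inequality and closed by upper semicontinuity. If $X\ne\Pi_iK_0$, the difference of these sets has positive volume. By Fubini's theorem, replacing $K_0$ with $K_0\cap\Pi_i^{-1}X$ then increases $\Phi$, because the other projections can only shrink. Hence all sections have volume at least $\nu$.

Finally, $m^mk^k\ge(n/2)^n$ gives $\omega_m\omega_k\le(4\pi e/n)^{n/2}$. Since $2\sqrt{\pi e}<5.9$,

$$
\nu/\omega_m\ge(\pi e)^{-n/2}B^{m/2}/(2W)\ge6^{-n}B^{m/2}.\qquad∎
$$

*Lemma 3:* There are a $C^2$ function $f_0$ with $\sup_x\|\nabla^2f_0(x)-I\|<q$, a compact convex set $K$ with nonempty interior, subspaces $V_i$ of codimension $d$, and compact sets $Z_i\subseteq K$ such that, for all $i,j\in\{1,\dots,W\}$:

1. $Z_i$ lies in finitely many translates of $V_i$, and $\nabla_{b(i)}f_0=0$ on $Z_i$;
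2. $V_i+N_j=\mathbb R^n$;
3. $\inf_{x\in K}\mathrm{vol}_{m-d}\big(Z_i\cap(x+N_i)\big)>0$.

*Proof:* Put $r=110/q\le\sqrt B$, $\varepsilon=1/(12rW)$ and $P=80^n$. Let $\mathcal B_i$ be the closed ball of radius $1/W$ in $N_i$, and define

$$
K=K_0+\mathcal B_1+\dots+\mathcal B_W\ \subseteq\ \Omega=\{x:\|x_b\|\le2\text{ for all }b\}.
$$

*Step 1: many separated points with a short description.* Fix $x\in K$ and $i$. A translate $X$ of a section of $K_0$ satisfies $X+\mathcal B_i\subseteq K\cap(x+N_i)$. By Lemma 2 and (4),

$$
\frac{\mathrm{vol}_m(X)}{\omega_m(30r)^m}\ge6^{-n}\Big(\frac{q\sqrt B}{3300}\Big)^m\ge6^{-n}(q^2B)^{m/4}\ge6^{-n}e^{15n}>P^3 .
$$

So $P^3$ balls of radius $30r$ cannot cover $X$. Choose $a_1,\dots,a_P\in X$ at mutual distances at least $30r$. Then choose $a'_1,\dots,a'_P\in X$ in turn, keeping $a'_l$ at distance at least $30r$ from all points $a'_{l'}+a_j-a_{j'}$ with $l'<l$. The $P^2$ midpoints $(a_j+a'_l)/2$ lie in $X$ and are $15r$-separated.

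*Step 2: local perturbations.* Let $b=b(i)$. Each $N_j$ contains a $d$-dimensional subspace on which $x_b=0$. Let the columns of $T^0$ be an orthonormal basis of such a subspace of $N_i$. Among matrices with $U_b^\top T_i=0$, let $T_i$ be a small generic perturbation of $\frac34T^0$.

Then $\|T_i\|\le1$, and $\Lambda_i=U_b^\top+T_i^\top/r$ maps every $N_j$ onto $\mathbb R^d$, since failure requires a nonzero polynomial in $T_i$ to vanish. Thus $V_i=\ker\Lambda_i$ satisfies 2. The matrix $S_i=T^0(\Lambda_iT^0)^{-1}$ is a right inverse of $\Lambda_i$, with range in $N_i$ and $\|S_i\|\le2r$.

For $o\in\mathbb R^n$ and $\sigma\in\mathbb R^d$ with $\|\sigma\|\le3$, the *bump at $o$ with label $(i,\sigma)$* is

$$
x\mapsto\chi(u/r)\,\big\langle u_b,\ \sigma+T_i^\top u/r\big\rangle,\qquad u=x-o.
$$

On $\|u\|\le3r$, the second factor, its gradient and its Hessian are bounded by $13.5r$, $6$ and $1/r$. The Hessian of the bump is therefore bounded by $(81+24+1)/r<q$.

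*Step 3: random placement.* Let $\mathcal O$ be an $r$-net of $\Omega$, let $\mathcal G$ be an $\varepsilon$-net of $\Omega$, and let $\mathcal S$ be an $\varepsilon$-net of $\{\|\sigma\|\le3\}$. Then

$$
|\mathcal S|\le(73\sqrt B\,2^B)^d\le e^n,\qquad|\mathcal G|\le(49B\,2^B)^n\le e^{n^2}.
$$

Independently, mark each $o\in\mathcal O$ with probability $13^{-n}/2$ and give it a uniform label from $\{1,\dots,W\}\times\mathcal S$. Call $o$ *active* if it is the only marked point within distance $6r$ of $o$. There are at most $13^n$ points of $\mathcal O$ in that ball, so $o$ is active with a prescribed label with probability at least $\pi_0=(26e)^{-n}/4$. These events are independent for points that are pairwise more than $12r$ apart.

Let $f_0$ be $\frac12\|x\|^2$ plus the bumps at the active points. Their supports are disjoint, so the Hessian bound holds. Within distance $2r$ of an active $o$ with label $(i,\sigma)$,

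$$
\nabla_{b(i)}f_0(x)=x_{b(i)}+\sigma+T_i^\top(x-o)/r.\tag{5}
$$

A *pattern* consists of an index $i$ and two lists of $P$ points of $\mathcal G$ whose $P^2$ midpoints are pairwise more than $14r$ apart. For each midpoint $w$, fix $o(w)\in\mathcal O$ within $r$ of $w$, and $\sigma(w)\in\mathcal S$ within $\varepsilon$ of $-w_{b(i)}-T_i^\top(w-o(w))/r$. The pattern is *served* if some $o(w)$ is active with label $(i,\sigma(w))$.

A given pattern is unserved with probability at most $e^{-\pi_0P^2}$, and there are at most $e^{3Pn^2}$ patterns. Since $26e<71$, we have $\pi_0P>3n^2$. We can therefore fix an outcome that serves every pattern.

*Step 4: exact zeros.* Let $Z_i$ be the set of zeros of $\nabla_{b(i)}f_0$ in $K$ that lie within $2r$ of an active point with label $(i,\cdot)$. Property 1 follows from (5).

Given $x\in K$ and $i$, round the points of Step 1 to $\mathcal G$. This produces a pattern, which is served. By (5), one of the original midpoints $z\in X$ has $\|\nabla_{b(i)}f_0(z)\|\le3\varepsilon$ and lies within $r+\varepsilon$ of the corresponding active point.

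The point $z'=z-S_i\nabla_{b(i)}f_0(z)$ is a zero of (5), and $\|z'-z\|\le1/(2W)$. The ball of radius $1/(2W)$ around $z'$ in $z'+(N_i\cap V_i)$ thus lies in $Z_i\cap(x+N_i)$. It has dimension $m-d$, which proves 3. ∎

Bounded delays give access to only finitely many states, so we need a finite version of Lemma 3. Consider a forest of complete $(W+1)$-ary trees of depth $p$. The children of node $v$ are $v0,\dots,vW$, and $vi$ has *type* $i$. Each root has a type in $\{1,\dots,W\}$. From here on, constants in $O(\cdot)$ may depend on everything except $\eta$.

*Lemma 4:* For all small $\eta>0$, there is such a finite forest, with points $c_v\in K$, for which:

1. $c_{v0}=c_v$, $c_{vi}\in c_v+N_i$ for $i\ge1$, and every node of type $i\ge1$ has its point in $Z_i$;
2. for each $x\in K$ and $i\ge1$, some root $u$ of type $i$ has $\|\Pi_i(c_u-x)\|\le2\eta$;
3. the points of the nodes of nonzero type are $s$-separated, where $s=\eta^{1-1/n}$.

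*Proof:* To *lift* a point of $\Pi_iK$ means to draw uniformly, with respect to $\mathrm{vol}_{m-d}$, from its preimage in $Z_i$. For each $i$ and each point $a$ of an $\eta$-net of $\Pi_iK$, create a root of type $i$ by lifting a uniform point of $\{a'\in\Pi_iK:\|a'-a\|\le\eta\}$. Set $c_{v0}=c_v$, and obtain $c_{vi}$ by lifting $\Pi_ic_v$. Each draw uses fresh randomness. Properties 1 and 2 then always hold.

Fubini's theorem and Lemma 3 give two facts. Lifting turns a bounded density on $\Pi_iK$ into a bounded density on $Z_i$, with respect to $\mathrm{vol}_{n-d}$. Projecting by $\Pi_j$ turns a bounded density on $Z_i$ into a bounded density on $\Pi_jK$, because $\Pi_j$ maps $V_i$ onto $N_j^\perp$. In each case the bound grows by at most a constant factor.

The sets used to draw the roots have bounded overlap and, by convexity, volume at least a constant times $\eta^k$. So their uniform densities add up to $O(\eta^{-k})$. Applying the two facts down the trees, the expected number of nodes in any ball of radius $s$ is $O(\eta^{-k}s^{n-d})$. This tends to zero, since $k\le n-d-1$. Two nodes of nonzero type in the same tree are within distance $s$ with probability $O(s^{m-d})$, as one sees by conditioning on all draws before the later of the two.

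For each pair of trees, equal or not, consider the event that they contain two distinct nodes violating 3. The trees are independent, and the events involving any one tree have total probability $o(1)$, uniformly. By the Lovász local lemma [13, Lemma 5.1.1], with weights equal to twice the probabilities, all events can be avoided if each event and those sharing a variable with it have total probability at most $1/4$. This holds for small $\eta$. ∎

### A. Proof of Theorem 1

*Reduction.* Consider objectives of the form $\tilde f([x]_j)+\frac12\sum_{b>j}\|x_b\|^2$, and give zero delay to the packets of the blocks $b>j$. These packets are then linear in $y(t)$ and can be absorbed into $A$. What remains is a delay-insensitive method for $j$ blocks with at most $jR$ packets. It is therefore enough to treat $j=B$ with $W\le2^B$.

Suppose that (3) fails. Then $m=n-k_B$ satisfies (4). Take $Y$ from Lemma 1, choose $m$-dimensional subspaces $N_i\subseteq\ker(D_iY)$, and apply Lemmas 3 and 4. Note that $A_iY=A_iY\Pi_i$ for $i\ge1$.

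Let $\mathcal R$ be the smallest subspace that contains the ranges of all $F_i$ and is invariant under $A_0,\dots,A_W$. It is spanned by the ranges of the products $A_{i_1}\cdots A_{i_l}F_i$ with $0\le l<p$. A trajectory with zero history stays in $\mathcal R$, so the columns of $Y$ lie in $\mathcal R$. All states below are taken in $\mathcal R$.

*States on the trees.* Suppose that states $y_v$ are given at the leaves, and vectors $g_v\in\mathbb R^d$ at all nodes other than the roots. Define the remaining states by

$$
y_v=\sum_{i=0}^W\big(A_iy_{vi}+F_ig_{vi}\big).\tag{6}
$$

If $y_v=Yc_v$ at the leaves and all $g_v=0$, then $y_v=Yc_v$ everywhere, by Lemma 1 and Lemma 4(1). In general, the contribution of the $g_v$ to the state of their root ranges over all of $\mathcal R$. We can therefore choose the $g_v$ in each tree as a fixed linear function of the deviations $y_v-Yc_v$ at its leaves, so that

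$$
y_u=Yc_u\quad\text{at every root }u.\tag{7}
$$

We make this choice and set $g_u=0$ at the roots. All states are now affine functions of the leaf states.

*The schedule.* For each leaf $v$ and each $i\ge1$, Lemma 4(2) provides a root $u(v,i)$ of type $i$ for the point $x=c_v$. Since $(I-A)Y=\sum_{i\ge1}A_iY$,

$$
\bar y_v:=(I-A)^{-1}\sum_{i=1}^WA_iYc_{u(v,i)}=Yc_v+O(\eta).
$$

Partition the forest into chains, each starting at a leaf and passing to the parent for as long as the current node has type $0$. Arrange the chains in a cycle. For a leaf $v$, let $v^-$ be the last node of the preceding chain.

One period of the schedule runs through the chains in order. For the chain of leaf $v$, packet $i$ is first computed from $y_{u(v,i)}$ for $h$ consecutive rounds. Then one round is spent on each further node $v'$ of the chain, with packet $i$ computed from $y_{v'i}$. All these states are read from the preceding period, so the delays are less than twice the period.

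A node of type $i\ge1$ is read only for packet $i$. Suppose for the moment that

$$
\nabla_{b(i)}f(Cy_v)=g_v\quad\text{at every node }v\text{ of type }i\ge1.\tag{8}
$$

Then the single rounds reproduce (6). By (7), the $h$ repeated rounds lead from $y_{v^-}$ to $y_v$ precisely when

$$
y_v=\bar y_v+A^h(y_{v^-}-\bar y_v).\tag{9}
$$

Equations (9), one for each leaf, form an affine system in the leaf states, and $A^h\to0$ by Lemma 1. For $h$ large enough, depending on $\eta$, it has a solution with $\|y_v-\bar y_v\|\le\eta$ at all leaves. For this solution, $y_v=Yc_v+O(\eta)$ and $g_v=O(\eta)$ at all nodes.

*The objective.* It remains to satisfy (8). For a node $v$ of type $i\ge1$, let $x_v=Cy_v=c_v+O(\eta)$ and

$$
\delta_v=U_{b(i)}\big(g_v-\nabla_{b(i)}f_0(x_v)\big).
$$

Since $c_v\in Z_i$, we have $\delta_v=O(\eta)$. Summing over the nodes of nonzero type, define

$$
f(x)=f_0(x)+\sum_v\chi\big(12(x-x_v)/s\big)\,\langle\delta_v,x-x_v\rangle .
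$$

For small $\eta$, the points $x_v$ are more than $s/2$ apart. The added terms thus have disjoint supports, and (8) holds. Their Hessians are $O(\eta/s)=O(\eta^{1/n})$, so $f\in\mathcal F$ for small $\eta$.

We have constructed a periodic solution of (1), with bounded delays, that visits at least two distinct points $x_v$. This contradicts Definition 1. ∎

### B. Proof of Theorem 2

For $u\in\mathbb R^{bd}$, let $\varphi_b(u)=\min\{f(x):[x]_b=u\}-f(x^\star)$, and let $\varphi_0=0$. Each $\varphi_b$ is convex, and

$$
\tfrac\mu2\|u-[x^\star]_b\|^2\le\varphi_b(u)\le\tfrac L2\|u-[x^\star]_b\|^2.\tag{10}
$$

A gradient step with step-size $1/L$ on the blocks $b,\dots,B$ multiplies the gap to the minimum over these blocks by at most $1-1/\kappa$. Its first $b$ blocks agree with those of a step on block $b$ alone. Hence

$$
\varphi_b\big([x-\tfrac1LU_b\nabla_bf(x)]_b\big)\le\big(1-\tfrac1\kappa\big)\varphi_B(x)+\tfrac1\kappa\varphi_{b-1}([x]_{b-1}).\tag{11}
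$$

Let $\lambda=1/(3\kappa)$, so that $\theta=\lambda^{B+1}$. For $1\le a\le b\le B$, define weights in $(0,1)$ by

$$
w_{aB}=1-\lambda^a,\qquad w_{ab}=1-\lambda^a-\lambda^B(\theta/2)^{b-a}\quad(b<B).
$$

Put

$$
V(t)=\max_{a\le b}\frac{\varphi_a([z_b(t)]_a)}{w_{ab}},\qquad \bar V=\max_{t-\tau_{\max}\le t'\le t}V(t').
$$

If $a<b$, then $[z_b(t+1)]_a=(1-\theta)[x]_a+\theta[z_{b-1}]_a$, where $x$ and $z_{b-1}$ are the values read by worker $b$. By convexity,

$$
\varphi_a([z_b(t+1)]_a)\le\big((1-\theta)w_{aB}+\theta w_{a,b-1}\big)\bar V=\big(1-\lambda^a-2\lambda^B(\theta/2)^{b-a}\big)\bar V .
$$

The last coefficient is less than $w_{ab}$.

If $a=b$, then (10) gives $\varphi_b(z_{b-1},x_b)\le2\kappa\bar V$. Together with (11) and convexity, this yields

$$
\varphi_b(z_b(t+1))\le\big(1-\lambda^{b-1}/\kappa+2\kappa\theta\big)\bar V=\big(1-3\lambda^b+\tfrac23\lambda^B\big)\bar V .
$$

This coefficient is less than $1-\lambda^b-\lambda^B\le w_{bb}$.

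Thus $V(t+1)\le\rho\bar V$ for some $\rho<1$ that depends only on $\kappa$ and $B$. By induction, $V(t)\le\rho^{t/(1+\tau_{\max})}\max_{t'\le0}V(t')$. By (10), $V(t)/\mu$ and $\|y(t)-y^\star\|^2$ agree up to factors that depend only on $\kappa$ and $B$, and the theorem follows. ∎
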